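# CoVeD: Co-informed discovery under an unverified similarity assumption, and its minimax limits for Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired microbiome-metabolome studies measure many outcomes on few subjects. The CoMMiT method borrows strength across outcomes by assuming that the target coefficient vector lies near the span of $J$ auxiliary coefficient vectors. We ask how weak the effects can be if a procedure must find nearly all of them when this assumption holds, and must still control the false discovery rate (FDR) when it fails.

We determine the order of this effect size, logarithms included, in Gaussian linear models with a well-conditioned Gaussian design. We assume $s\to\infty$ nonzero effects, $s\log p=o(n)$, and $J\le s\le p^\gamma$ with $\gamma<1/2$. If the $\ell_1$ distance to the span amounts to $\eta$ standard errors per effect, the boundary contains the term $\eta^{1/2}\log^{-1/4}(e+s\eta^2)$, which can be polynomially larger than $\eta$. This excess disappears for Euclidean distance. An unknown design covariance adds $\sqrt{s/n}\,\log p$ standard errors. In that case no auxiliary outcomes bring the boundary below order $n^{-2/3}(\log p)^{1/3}$ times the noise level.

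The boundary is attained by a procedure called CoVeD (Co-informed Verified Discovery). It is tuned with $s$ and the effect size, and is not computationally efficient in general. When the design covariance is known, its FDR control holds in finite samples without any model for the outcomes.

## 1 Introduction

A paired microbiome-metabolome study usually ends with a list of microbes that are associated with a metabolite after adjustment for the other microbes. Cohorts are small and effects are weak, so such lists tend to be short. With $n$ subjects, $p$ microbes and noise level $\sigma_0$, an analysis of one metabolite generally needs effects of order $\sigma_0\sqrt{\log p/n}$.

Li et al. (2025) proposed CoMMiT to draw on the other metabolites of the same cohort. Their *projection-based similarity* requires the target coefficients to be within $\ell_1$ distance $h$ of a linear combination of $J$ auxiliary coefficient vectors. They give an estimation bound and a de-biased test under this assumption, and they report FDR-adjusted discoveries for bile acids.

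Auxiliary metabolites are chosen from pathway databases or by correlation screening, so the assumption can be wrong. A procedure that trusts it may then report the microbes of the auxiliary metabolites as microbes of the target. This suggests letting the *power* of a procedure depend on the similarity, but not its *error control*. We determine how much the auxiliary outcomes can contribute under this rule.

### 1.1 Related Work

Transfer learning for sparse regression was developed by Li, Cai and Li (2022) and Tian and Feng (2023), among others. Lin et al. (2024) study estimation under a span condition with external sources. Meng and Li (2026) study honest inference with heterogeneous sources, and Kania et al. (2026) test a single null hypothesis using predictions of unknown accuracy. STAIR (2026) controls the FDR with transfer. Under conditions on the sources, it replaces $n$ in the scale $\sqrt{\log p/n}$ by a pooled sample size.

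Several methods control the FDR whether or not their side information is useful (Lei and Fithian, 2018; Ignatiadis and Huber, 2021). The closest in purpose is the knockoff transfer method of Li, Ren, Sabatti and Sesia (2021), set in the known-design framework of Candès et al. (2018). These papers do not determine the smallest discoverable effect. Without side information, minimax boundaries for sparse sequences are given by Rabinovich et al. (2020) and Abraham, Castillo and Roquain (2024).

Technically, the closest subject is tolerant testing (Ingster, 2001; Canonne et al., 2022). For a Gaussian mean in $\mathbb R^d$ and a null $\ell_1$ ball of radius $\lambda\lesssim d$, Kania et al. (2025) obtain the separation $d^{3/4}+\sqrt{d\lambda}$ up to logarithms. The powers $s^{-1/4}$ and $\eta^{1/2}$ below have the same origin. In our problem the center of the ball must be learned from noisy regressions, the design may be unknown, and the logarithm is determined.

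We borrow the following tools.

- The cosine statistic follows Jin (2008) and Carpentier and Verzelen (2019).
- The moment-matching method follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).
- The minimum-distance step follows Yatracos (1985).
- The de-biased score is a block version of those of Zhang and Zhang (2014) and Javanmard and Montanari (2014); see also Mitra and Zhang (2016).
- The hidden-confounder prior adapts Cai and Guo (2017).

### 1.2 Contributions

Under the Gaussian model and Conditions A–C below, we find the discovery boundary up to constants. It is given jointly in $n$, $p$, $s$, $J$, $h$ and the auxiliary noise level, for each $\ell_r$ similarity with $1\le r\le2$, and for both known and unknown design covariance (Theorems 3.1–3.3). The correlation between the errors of different outcomes is arbitrary and unknown. We know of no published boundary for this problem.

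The result separates three costs: learning the combination of auxiliary outcomes, verifying it when the similarity is only approximate, and adjusting for unknown dependence among microbes. The last two together give the $n^{-2/3}$ floor of Corollary 3.1.

### 1.3 Notation

We write $L=\log p$ and $a\wedge b=\min(a,b)$. The relation $a\gg b$ means $b/a\to0$. For an index set $U$, the vector $\mathbf 1_U$ is its indicator, and a subscript $U$ restricts a vector, or the columns of a matrix, to $U$. The number of nonzero entries of $v$ is $\|v\|_0$. The constant $C$ does not depend on $n$ and may change from line to line.

## 2 Problem Description

We observe $n$ independent copies of $(x,y^{(0)},\dots,y^{(J)})$, where $y^{(0)}$ is the target. Throughout, $x\sim N_p(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a known constant $\kappa>1$. Put $\Omega=\Sigma^{-1}$.

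Microbe $l$ is *null* if $y^{(0)}$ and $x_l$ are independent given $x_{-l}$. Let $S_0$ be the set of non-null microbes. For a reported list $\widehat S$, define

$$
\mathrm{FDP}=\frac{|\widehat S\setminus S_0|}{\max(|\widehat S|,1)},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}.
$$

The level $q\in(0,1)$ is fixed. In the *unknown-design* setting, every class of laws below ranges over all admissible $\Sigma$. In the *known-design* setting, an arbitrary admissible $\Sigma$ is given for each $n$, and the classes are restricted to it.

## 3 Method

### 3.1 The model

A *Gaussian linear model* is

$$
y^{(j)}=x^\top\beta^{(j)}+\varepsilon^{(j)},\qquad j=0,\dots,J.
$$

The error vector is centered Gaussian and independent of $x$, with unknown variances $\sigma_j^2>0$ and arbitrary unknown correlations. Write $\beta=\beta^{(0)}$ and $B=(\beta^{(1)},\dots,\beta^{(J)})$. Here $S_0$ is the support of $\beta$.

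We measure effects in units of $\sigma_0/\sqrt n$, called a standard error. Fix $r\in[1,2]$, and let $\mu>0$, $\nu>0$ and $\eta\ge0$ vary with $n$.

**A (Dimensions).** As $n\to\infty$, we have $s\to\infty$, $sL=o(n)$, and $1\le J\le s\le p^\gamma$ for a fixed $\gamma<1/2$.

**B (Signal).** The vector $\beta$ has exactly $s$ nonzero entries, each at least $\mu\sigma_0/\sqrt n$ in absolute value, and $\beta^\top\Sigma\beta\le\sigma_0^2$. Every $\beta^{(j)}$ has at most $s$ nonzero entries.

**C (Similarity).** For some $\alpha\in\mathbb R^J$,

$$
\|\beta-B\alpha\|_r\le h:=\eta\, s^{1/r}\frac{\sigma_0}{\sqrt n},\qquad \sum_{j=1}^J|\alpha_j|\sigma_j\le\nu\sigma_0 .
$$

The case $r=1$ is the similarity of CoMMiT. The parameter $\eta$ is the discrepancy per effect. The parameter $\nu$ is small when the auxiliary outcomes have much higher signal-to-noise ratios than the target.

Let $\mathcal A$ be the class of Gaussian linear models satisfying B and C. Let $\mathcal S$ be the larger class restricted only by $\|\beta\|_0\le s$. A procedure is **valid** if $\limsup_n\sup_{\mathcal S}\mathrm{FDR}\le q$. Its **power** is

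$$
\inf_{\mathcal A}\ \mathbb E\,|\widehat S\cap S_0|/s .
$$

Reporting all microbes with probability $q$, and none otherwise, is valid and has power $q$. Thus $q$ is the trivial power.

With $\ell=\log(e+s\eta^{2r})$, define

$$
\psi_0=\nu\sqrt L+\sqrt{J/s}+\eta,\qquad
\psi_1=s^{-1/4}+\frac{\eta^{r/2}}{\ell^{(2-r)/4}},\qquad
\psi_2=L\sqrt{s/n}.
$$

The two boundaries are

$$
\psi_{\rm known}=\sqrt L\wedge(\psi_0+\psi_1),\qquad
\psi_{\rm unknown}=\sqrt L\wedge(\psi_0+\psi_1+\psi_2).
$$

### 3.2 The CoVeD Estimation

The procedure uses $s,\mu,\kappa$ and $q$. It does not use $\eta,\nu,r$ or the error covariance. Split the subjects into three folds of size $m=\lfloor n/3\rfloor$. Set

$$
\omega^2=\frac1{\mu^2}\wedge\frac{\log(e+s\mu^4)}{8\kappa},\qquad D=e^{2\kappa\omega^2},\qquad g=\frac{\omega^2\mu^2}{192},
\tag{1}
$$

and define a norm on $\mathbb R^p$ by

$$
\|v\|_*=\min_{v=v_1+v_2}\left\{\frac{\|v_1\|_1}{s\omega\mu^2}+\frac{\|v_2\|_2}{\sqrt s\,\mu}\right\}.
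$$

Within a fold, $X$ is the design matrix, $Y^{(j)}$ is the $j$th response vector, and $\widehat\Sigma=X^\top X/m$. All choices below are made measurably.

**Step 1.** On fold 1, compute the square-root Lasso (Belloni, Chernozhukov and Wang, 2011) for $j=0,\dots,J$:

$$
\widehat\beta^{(j)}\in\arg\min_b\ \|Y^{(j)}-Xb\|_2/\sqrt m+\lambda_0\|b\|_1,\qquad \lambda_0=6\sqrt{\kappa L/m}.
$$

Let $\mathcal E=\mathrm{span}(\widehat\beta^{(1)},\dots,\widehat\beta^{(J)})$. Take a $1/2$-net of the unit sphere of $(\mathcal E,\|\cdot\|_*)$ with at most $5^J$ points. For each net point $v$, choose $\phi\in\mathbb R^p$ of dual norm one with $\phi^\top v=1$. The resulting set $\Phi$ satisfies

$$
|\phi^\top v|\le\|v\|_*\ \ (v\in\mathbb R^p),\qquad
\|\phi\|_2\le\frac1{\sqrt s\,\mu},\qquad
\|v\|_*\le2\max_{\phi\in\Phi}|\phi^\top v|\ \ (v\in\mathcal E).
\tag{2}
$$

Let $\mathcal V_0$ be the set of $2s$-sparse Euclidean unit vectors, and let $\mathcal V=\mathcal V_0\cup\{\phi/\|\phi\|_2:\phi\in\Phi\}$.

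**Step 2.** On each of folds 2 and 3, compute a score $Z\in\mathbb R^p$ with nominal variances $d_l$. For a known design, with $\mathrm{sgn}(0)=1$, use

$$
Z=\frac1{\sqrt m}\sum_i\mathrm{sgn}(y_i^{(0)})\,\Omega x_i,\qquad d_l=\Omega_{ll}.
\tag{3}
$$

For an unknown design, let $\widetilde\beta$ keep the $s$ largest entries of $\widehat\beta^{(0)}$ in absolute value. Let $\widehat\sigma^2$ be its mean squared residual on fold 1. Use

$$
Z=\frac{\sqrt m}{\widehat\sigma}\Big\{\widetilde\beta+\frac1m MX^\top(Y^{(0)}-X\widetilde\beta)\Big\},\qquad d_l=(M\widehat\Sigma M^\top)_{ll}.
\tag{4}
$$

The matrix $M$ is chosen from $X$ and fold 1 alone, subject to

$$
v^\top M\widehat\Sigma M^\top v\le2\kappa,\qquad
|v^\top(M\widehat\Sigma-I)u|\le C_0\sqrt{sL/n}\qquad(v\in\mathcal V,\ u\in\mathcal V_0).
\tag{5}
$$

Here $C_0$ is a sufficiently large constant depending only on $\kappa$. If (5) is infeasible or $\widehat\sigma=0$, report nothing.

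**Step 3.** With the score of fold 2, compute

$$
f\in\arg\min_{v\in\mathcal E}\ \max_{\phi\in\Phi}|\phi^\top(Z-v)|,\qquad S=\{l:|f_l|\ge\mu/8\},\qquad k=|S|.
$$

If $\mathcal E=\{0\}$, take $f=0$.

### 3.3 The CoVeD Inference

The vector $f$ predicts the size of each effect on the candidate list $S$. A null microbe on the list misses its prediction by at least $\mu/8$. One such miss may be undetectable, but many of them are visible in aggregate.

**Step 4.** With the score of fold 3 and $\omega_l=\omega\wedge|f_l|^{-1}$, compute

$$
T=\sum_{l\in S}\Big\{1-e^{\omega_l^2d_l/2}\cos\big(\omega_l(Z_l-f_l)\big)\Big\}.
$$

Accept $S$ if

$$
s/2\le k\le2s\qquad\text{and}\qquad T\le qgk/4-5D\sqrt{k/q}.
\tag{6}
$$

Also form $S^+=\{l:|Z_l|>6\sqrt{\kappa\log(p/q)}\}$, and accept it if $|S^+|\ge s/2$. Report the union of the accepted lists.

**Theorem 3.1 (unknown design).** *Under Condition A, if $\mu\gg\psi_{\rm unknown}$, then CoVeD with score (4) is valid and its power tends to one.*

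**Theorem 3.2 (known design).** *Consider CoVeD with score (3).*

*(a) If $p\ge2$ and $m\ge2\max(s,\kappa)$, then $\mathrm{FDR}\le q$ for every conditional law of the outcomes given $x$. The tuning values $s\ge1$ and $\mu>0$ need not describe that law.*

*(b) Under Condition A, if $\mu\gg\psi_{\rm known}$, then the power tends to one.*

**Remark 3.1.** Both theorems allow $\mu\to0$, where individual p-values are of no use. To see this, take a law in $\mathcal S$ and let $c_j=\mathrm{Cov}(\varepsilon^{(j)},\varepsilon^{(0)})/\sigma_0^2$. Set $\beta_l$ to zero while holding every $\beta^{(j)}-c_j\beta$ fixed. This leaves the law of the auxiliary outcomes given $(x,y^{(0)})$ unchanged, so the Kullback–Leibler divergence is $n\Sigma_{ll}\beta_l^2/(2\sigma_0^2)$. By Pinsker's inequality, a p-value that is valid on $\mathcal S$ is at most $q$ with probability at most $q+\sqrt{\kappa n}\,|\beta_l|/(2\sigma_0)$. When all effects are $o(\sigma_0/\sqrt n)$, the Benjamini–Hochberg procedure applied to such p-values therefore finds an expected fraction at most $q+o(1)$.

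### 3.4 Optimality of the boundary

**Theorem 3.3.** *Assume Condition A, and let $\psi$ be $\psi_{\rm known}$ or $\psi_{\rm unknown}$ according to the setting. If $\mu/\psi\to0$, then every valid procedure, randomized or not, has power at most $q+o(1)$.*

The proof uses only independent errors and $s$-sparse auxiliary vectors. The bound therefore persists if validity is required only under these extra assumptions.

**Corollary 3.1.** *Under Condition A with unknown design, no valid procedure has more than trivial limiting power when the minimum effect $\mu\sigma_0/\sqrt n$ is $o(\sigma_0n^{-2/3}L^{1/3})$, whatever $J$, $\nu$ and $\eta$ are. The boundary has this order if, in addition, $s\asymp(n/L^2)^{2/3}$, $J\le\sqrt s$, $\nu\sqrt L\le s^{-1/4}$ and $\eta\le s^{-1/(2r)}$.*

Indeed, $s^{-1/4}+\psi_2\ge(s^{-1/4})^{2/3}\psi_2^{1/3}=n^{-1/6}L^{1/3}$, and $\sqrt L$ is also at least this large. In the stated regime every term of $\psi_0+\psi_1+\psi_2$ is at most of this order.

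**Remark 3.2.** The boundary is $o(\sqrt L)$ exactly when $\nu\to0$ and $\eta=o(\sqrt L)$. For given $\nu$ and $\eta$, up to $\sqrt s$ auxiliary outcomes can be used without changing its order. Suppose that $r=1$ and that $\nu\sqrt L$, $\sqrt{J/s}$ and, for an unknown design, $\psi_2$ are $O(s^{-1/4})$. There are then four regimes.

| Discrepancy per effect | Boundary, in standard errors |
|---|---|
| $\eta\le s^{-1/2}$ | $s^{-1/4}$ |
| $s^{-1/2}\le\eta\le(\log s)^{-1/2}$ | $\eta^{1/2}\log^{-1/4}(e+s\eta^2)$ |
| $(\log s)^{-1/2}\le\eta\le\sqrt L$ | $\eta$ |
| $\eta\ge\sqrt L$ | $\sqrt L$ |

**Remark 3.3.** The term $\psi_1$ is caused by not trusting the similarity. For a known design, run Steps 1–3 with $\omega=1/\mu$. By Lemmas S3 and S4, $S$ differs from $S_0$ in $o_p(s)$ places on $\mathcal A$ as soon as $\mu\gg\psi_0$. For example, let $r=1$ and $\eta=s^{-1/3}$, with the other terms of $\psi_0$ negligible. A procedure that trusts the similarity succeeds above $s^{-1/3}$, whereas a valid one needs $s^{-1/6}(\log s)^{-1/4}$. For $r=2$ the second term of $\psi_1$ equals $\eta$, so the discrepancy carries no extra cost.

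## 4 Discussions

Within the model studied here, auxiliary outcomes from the same cohort can lower the discovery boundary polynomially while error control remains independent of their similarity to the target. The lower bounds show two limits on this gain. An $\ell_1$ discrepancy can be concentrated on a few microbes, and these can imitate the many small prediction errors of a false list. With an unknown design, a few undetectable microbes can account for the joint effect of the entire list.

The guarantee concerns the list as a whole. By Remark 3.1, it may come with almost no evidence about any single member.

The results are theoretical, and we report no numerical study. Our constants are not optimized for cohorts of the size analyzed by Li et al. (2025). Step 3 is exponential in $J$, and (5) has exponentially many constraints. Exact centered log-ratio data have a singular covariance and are not covered. Efficient computation, adaptation to $s$ and $\mu$, and the case $r<1$ are left open.

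---

## SUPPLEMENTARY MATERIAL

Uniform statements are proved along an arbitrary sequence of laws in the relevant class. Condition A is assumed except in Section S.3. Put $\epsilon_n=\sqrt{sL/n}$. We use the Gaussian Poincaré inequality: if $W$ is Gaussian with covariance at most $cI$, then $\mathrm{Var}\,F(W)\le c\,\mathbb E\|\nabla F(W)\|_2^2$.

### S.1 Preliminary lemmas

**Lemma S1.** *Let $\omega$ and $D$ be as in (1). (a) If $s\mu^4\to\infty$, then $D\sqrt s=o(s\omega^2\mu^2)$. (b) If $\mu\gg\eta+\psi_1$, then $\tau:=\eta^r\omega^{r-2}/\mu^2\to0$.*

*Proof.* We always have $D\le(e+s\mu^4)^{1/4}$.

Suppose that $\omega\mu=1$. Considering $\mu\ge1$ and $\mu<1$ separately gives $D\le\max\{e^{2\kappa},(e+s)^{1/4}\}$, which proves (a). Also $\tau=(\eta/\mu)^r$, which proves (b).

Otherwise $\omega^2=\log(e+s\mu^4)/(8\kappa)\ge1/(8\kappa)$. The ratio in (a) is then at most $8\kappa(e+s\mu^4)^{1/4}(s\mu^4)^{-1/2}\to0$. In (b), eventually $s\mu^4\ge s\eta^{2r}/\ell$, so $e+s\mu^4\ge e^\ell/\ell\ge e^{\ell/2}$. Hence $\omega^2\ge\ell/(16\kappa)$ and $\tau\le C\psi_1^2/\mu^2\to0$. ∎

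**Lemma S2.** *With probability tending to one, $\|\widehat\beta^{(j)}-\beta^{(j)}\|_2\le C\sigma_j\epsilon_n$ for all $j$ with $\|\beta^{(j)}\|_0\le s$.*

*Proof.* This is the standard argument. Write $\varepsilon$ for the $j$th error vector on fold 1, and put $Q=\|\varepsilon\|_2/\sqrt m$. Each $X_l^\top\varepsilon/\|\varepsilon\|_2$ is $N(0,\Sigma_{ll})$. By a union bound, with probability tending to one, $Q\le2\sigma_j$ and $\|X^\top\varepsilon\|_\infty/m\le\lambda_0Q/2$ for all $j$.

Let $\delta=\widehat\beta^{(j)}-\beta^{(j)}$, let $U$ be the support of $\beta^{(j)}$, and put $\widehat Q=\|\varepsilon-X\delta\|_2/\sqrt m$. Convexity and optimality give

$$
-\lambda_0\|\delta\|_1/2\le\widehat Q-Q\le\lambda_0(\|\delta_U\|_1-\|\delta_{U^c}\|_1).
$$

Thus $\|\delta\|_1\le4\sqrt s\|\delta\|_2$, and

$$
\|X\delta\|_2^2/m=\widehat Q^2-Q^2+2\varepsilon^\top X\delta/m\le6\lambda_0Q\sqrt s\|\delta\|_2+\lambda_0^2s\|\delta\|_2^2 .
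$$

Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-c'e^{-cm}$ for universal $c,c'>0$, every $v$ satisfies

$$
\|Xv\|_2/\sqrt m\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\max_l\Sigma_{ll}^{1/2}\sqrt{L/m}\,\|v\|_1 .
$$

So $\|X\delta\|_2^2/m\ge\|\delta\|_2^2/(25\kappa)$ for large $n$. Since $\lambda_0^2s\to0$, the claim follows. ∎

**Lemma S3.** *Consider score (3) on $\mathcal A$, or score (4) on $\mathcal S$. With probability tending to one, the following holds for each of folds 2 and 3. Given a suitable $\sigma$-field, which contains the earlier folds and determines the $d_l$,*

$$
Z\sim N(\theta+R,\Xi),\qquad\theta=\lambda\beta,\qquad\tfrac14\le\lambda\sigma_0/\sqrt n\le1,\qquad\sup_{v\in\mathcal V}v^\top\Xi v\le4\kappa,
$$

*where $\lambda$ is the same for both folds. With $\rho=\sup_{v\in\mathcal V}|v^\top R|$:*

*(a) for score (3), $\rho=O_p(1)$ and $\sum_l|d_l-\Xi_{ll}|\le\kappa$;*

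*(b) for score (4), $\rho=O_p(sL/\sqrt n)$ and $\max_l|d_l-\Xi_{ll}|=O_p(n^{-1/2}+\epsilon_n^2)$.*

*Proof.* (a) Let $v_0=\mathrm{Var}(y^{(0)})\in[\sigma_0^2,2\sigma_0^2]$, $z_i=y_i^{(0)}/\sqrt{v_0}$ and $a=\beta/\sqrt{v_0}$. Then $\Omega x_i-az_i$ is $N(0,\Omega-aa^\top)$ and is independent of $z_i$. In particular $\|a\|_2^2\le\kappa$.

Given the target responses, $Z\sim N(aG,\Omega-aa^\top)$ with $G=m^{-1/2}\sum_i|z_i|$. Take $\lambda=\sqrt{2m/(\pi v_0)}$ and $R=a(G-\mathbb EG)$, and note that $\mathrm{Var}\,G\le1$.

(b) For fixed $a,b$ and $0<t\le1$, Bernstein's inequality gives

$$
\mathbb P\{|a^\top(\widehat\Sigma-\Sigma)b|>t\kappa\|a\|_2\|b\|_2\}\le2e^{-cmt^2}.
$$

Take a $1/4$-net of the unit sphere on each support of size $2s$. A bilinear form on two such spheres is at most twice its maximum on the nets. Together with the normalized elements of $\Phi$, the nets have at most $(9p)^{2s}+5^J=e^{O(sL)}$ points.

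A union bound, conditional on fold 1, shows that $v^\top\Omega(\widehat\Sigma-\Sigma)u$ and $v^\top\Omega(\widehat\Sigma-\Sigma)\Omega v$ are at most $C_0\epsilon_n$ in absolute value for all $v\in\mathcal V$ and $u\in\mathcal V_0$, with probability tending to one. Thus $M=\Omega$ satisfies (5). The same argument gives $\sup_{u\in\mathcal V_0}u^\top\widehat\Sigma u\le2\kappa$ on fold 1.

The vector $\Delta=\beta-\widetilde\beta$ is $2s$-sparse, and $\|\Delta\|_2\le2\|\widehat\beta^{(0)}-\beta\|_2=O_p(\sigma_0\epsilon_n)$. On fold 1,

$$
\Big|\widehat\sigma^2-\frac{\|\varepsilon\|_2^2}{m}\Big|\le\frac{2\|X^\top\varepsilon\|_\infty}{m}\sqrt{2s}\,\|\Delta\|_2+2\kappa\|\Delta\|_2^2=O_p(\sigma_0^2\epsilon_n^2).
$$

Hence $\widehat\sigma^2/\sigma_0^2=1+O_p(n^{-1/2}+\epsilon_n^2)$. Given the earlier folds and the current design, (4) has the stated form with

$$
\lambda=\sqrt m/\widehat\sigma,\qquad R=\lambda(M\widehat\Sigma-I)\Delta,\qquad\Xi=(\sigma_0/\widehat\sigma)^2M\widehat\Sigma M^\top .
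$$

The bounds now follow from (5). ∎

Since $\mathcal V_0\subset\mathcal V$, we have $\|R_U\|_2\le\rho$ whenever $|U|\le2s$. In particular,

$$
2s\wedge\#\{l:|R_l|\ge t\}\le\rho^2/t^2\qquad(t>0).
\tag{7}
$$

**Lemma S4.** *Run Steps 1–3 with any $\omega\in(0,1/\mu]$. On $\mathcal A$, suppose that $\tau=\eta^r\omega^{r-2}/\mu^2\to0$, that $\mu\gg\nu\sqrt L+\sqrt{J/s}$, and that $\rho=o_p(\sqrt s\mu)$. Then $\|f-\theta\|_*=o_p(1)$ and $|S\triangle S_0|=o_p(s)$.*

*Proof.* Let $w=\lambda(\beta-B\alpha)$, so that $\sum_l|w_l|^r\le s\eta^r$. The entries with $|w_l|>1/\omega$ have $\ell_1$ norm at most $\omega^{r-1}s\eta^r$. The others have squared $\ell_2$ norm at most $\omega^{r-2}s\eta^r$. Hence $\|w\|_*\le\tau+\sqrt\tau$.

For $f^\circ=\lambda\sum_j\alpha_j\widehat\beta^{(j)}\in\mathcal E$, Lemma S2 gives

$$
\|\theta-f^\circ\|_*\le\tau+\sqrt\tau+O_p(\nu\sqrt L/\mu)=o_p(1).
$$

By (2) and the definition of $f$,

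$$
\|f-f^\circ\|_*\le4\max_\phi|\phi^\top(Z-f^\circ)|\le4\|\theta-f^\circ\|_*+\frac{4\rho+O_p(\sqrt J)}{\sqrt s\,\mu}=o_p(1).
$$

The term $O_p(\sqrt J)$ is a maximum of at most $5^J$ centered Gaussian variables with variances at most $4\kappa$.

We can therefore write

$$
\theta-f=v_1+v_2,\qquad\|v_1\|_1=o_p(s\omega\mu^2),\qquad\|v_2\|_2=o_p(\sqrt s\mu).
\tag{8}
$$

Since $|\theta_l|\ge\mu/4$ on $S_0$, every $l\in S\triangle S_0$ has $|\theta_l-f_l|\ge\mu/8$. Thus

$$
|S\triangle S_0|\le16\|v_1\|_1/\mu+256\|v_2\|_2^2/\mu^2=o_p(s).\qquad∎
$$

### S.2 Proof of Theorems 3.1 and 3.2(b)

The hypotheses imply $s\mu^4\to\infty$. For an unknown design they also imply $\mu\gg\psi_2$, because $\psi_2=o(\sqrt L)$. In both settings, therefore, $\rho=o_p(\sqrt s\mu)$.

*Expansion of $T$.* On the event $k\le2s$, we claim that

$$
T=\sum_{l\in S}\big\{1-\cos\big(\omega_l(\theta_l+R_l-f_l)\big)\big\}+o_p(sg).
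\tag{9}
$$

The conditional mean of $T$ is this sum with each cosine multiplied by $e^{\omega_l^2(d_l-\Xi_{ll})/2}$. The resulting error is at most $\sum_{l\in S}(e^{\omega^2|d_l-\Xi_{ll}|/2}-1)$.

For score (3) this is at most $D$, because $\sum_l(e^{t_l}-1)\le e^{\sum_lt_l}$ for $t_l\ge0$. For score (4), we have $n^{-1/2}+\epsilon_n^2\le s^{-1/2}+\psi_2^2=o(\mu^2)$ and $\omega\mu\le1$, so the error is $o_p(s\omega^2\mu^2)$.

Since $d_l\le2\kappa$, the Poincaré inequality bounds the conditional variance by $4\kappa k\omega^2D\le2kD^2$. Lemma S1(a) now gives (9).

*Validity for an unknown design.* Consider laws in $\mathcal S$, and let $k_0=|S\setminus S_0|$. For $l\in S$ we have $\omega_l|f_l|\in[\omega\mu/8,1]$. As $1-\cos u\ge u^2/3$ on $[0,1]$,

$$
1-\cos(\omega_lf_l)\ge g.
\tag{10}
$$

Drop the non-null terms in (9), which are nonnegative. Then apply $1-\cos(u+v)\ge(1-\cos u)/2-v^2/2$ to get

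$$
T\ge gk_0/2-\omega^2\rho^2/2-o_p(sg)=gk_0/2-o_p(sg).
$$

So (6) implies $k_0/k\le q/2+o_p(1)$.

With probability tending to one, $\|Z-\theta-R\|_\infty\le4\sqrt{\kappa L}$. A null member of $S^+$ then has $|R_l|\ge2\sqrt L$. By (7) there are $O_p(s^2L/n)=o_p(s)$ such members, so an accepted $S^+$ has FDP $o_p(1)$. The FDP of a union is at most the sum of the two FDPs, and validity follows.

*Power.* Consider laws in $\mathcal A$. Passing to subsequences, we may assume that $\mu\gg\sqrt L$ or that $\mu\gg\psi_0+\psi_1$.

In the first case, the same sup-norm bound shows that every $l\in S_0\setminus S^+$ has $|R_l|\ge\mu/8$, with probability tending to one. By (7), $S^+$ misses $o_p(s)$ members of $S_0$. In particular it is accepted with probability tending to one.

In the second case, Lemmas S1 and S4 give (8) and $|S\triangle S_0|=o_p(s)$. Applying $1-\cos(u+v)\le|u|+v^2/2$ to (9) gives

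$$
T\le\omega\|v_1\|_1+\omega^2(\|v_2\|_2+\rho)^2/2+o_p(sg)=o_p(sg).
$$

By Lemma S1(a), the threshold in (6) is $(q/4+o_p(1))sg$. Thus $S$ is accepted with probability tending to one. ∎

### S.3 Proof of Theorem 3.2(a)

Condition on folds 1 and 2. Write $\widetilde x=\Omega x\sim N(0,\Omega)$ and $\zeta=\mathrm{sgn}(y^{(0)})$.

The variable $\widetilde x_l$ is independent of $x_{-l}$. If $l$ is null, it is therefore independent of $(x_{-l},y^{(0)})$, and $Z_l\sim N(0,d_l)$ exactly. So $S^+$ contains a null with probability at most $2p(q/p)^{18}\le q/2$.

It remains to bound the contribution of $S$ by $q/2$. We may assume $s/2\le k\le2s$, so that $1\le k\le m$. Put $u=\kappa\omega^2$. By (1), $u\le\max(\kappa,s)\le m/2$.

*Mean of $T$.* By (10), each null term has mean at least $g$. For any $l\in S$, put $t_l=\omega_l/\sqrt m$ and $b_l=\mathbb E[\zeta\sin(t_l\widetilde x_l)]$. Then

$$
\mathbb E\,e^{it_l\zeta\widetilde x_l}=e^{-t_l^2d_l/2}+ib_l .
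$$

The variable $\sum_lb_l\sin(t_l\widetilde x_l)$ has mean zero. The Cauchy–Schwarz and Poincaré inequalities give

$$
\|b\|_2^2=\mathbb E\Big[\zeta\sum_lb_l\sin(t_l\widetilde x_l)\Big]\le\sqrt{u/m}\,\|b\|_2 ,
$$

so $m\|b\|_2^2\le u$. Since $e^{t_l^2d_l}\le e^{1/2}<2$,

$$
e^{\omega_l^2d_l/2}\,|\mathbb E\,e^{i\omega_lZ_l}|=(1+b_l^2e^{t_l^2d_l})^{m/2}\le e^{mb_l^2}.
$$

Consequently

$$
\mathbb ET\ge gk_0-\sum_l(e^{mb_l^2}-1)\ge gk_0-D.
$$

*Variance of $T$.* Write $T=F(Z)$, and let $Z_{(i)}$ omit the $i$th summand of (3). The gradient of $F$ has at most $k$ nonzero entries, each bounded by $\omega e^{u/2}$. Its Hessian is diagonal, with entries bounded by $\omega^2e^{u/2}$. Hence

$$
|F(Z)-F(Z_{(i)})|\le\frac{|\nabla F(Z_{(i)})^\top\widetilde x_i|}{\sqrt m}+\frac{\omega^2e^{u/2}\|\widetilde x_{i,S}\|_2^2}{2m}.
$$

Here $\widetilde x_i$ is independent of $Z_{(i)}$, and $\mathbb E\|\widetilde x_{i,S}\|_2^4\le3\kappa^2k^2$. The Efron–Stein inequality yields

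$$
\mathrm{Var}\,T\le\sum_i\mathbb E\{F(Z)-F(Z_{(i)})\}^2\le ke^u\Big(2u+\frac{3u^2k}{2m}\Big)\le3kD^2 .
$$

*Conclusion.* If $k_0\le qk/2$, the FDP of $S$ is at most $q/2$. Otherwise (6) requires $T\le\mathbb ET-4D\sqrt{k/q}$, which has probability at most $3q/16$ by Chebyshev's inequality. ∎

### S.4 Proof of Theorem 3.3

All errors below are independent, with unit variance unless stated otherwise. Unspecified auxiliary vectors are zero.

By passing to subsequences, we may assume that one fixed summand of $\psi_0+\psi_1$, or of $\psi_0+\psi_1+\psi_2$, is the largest. Then $\mu$ is of smaller order than that summand, and $\mu=o(\sqrt L)$. Cases 1 and 3 hold for any admissible $\Sigma$.

**A two-prior principle.** Fix a set $U$ of size $s$, and let $A=|\widehat S\cap U|/s$. Since $A\le1\wedge(|\widehat S|/s)$, under any law

$$
\mathrm{FDP}\ge A\cdot\mathrm{FDP}\ge A-|S_0|/s .
$$

Fix $\delta\in(0,1)$, and suppose that two priors have the following properties.

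1. The prior $\Pi_0$ puts mass $1-o(1)$ on laws in $\mathcal A$ with $S_0=U$.
2. The prior $\Pi_1$ is supported on $\mathcal S$, and $\mathbb E_{\Pi_1}|S_0|\le(\delta+o(1))s$.
3. The two mixture laws of the data are $o(1)$ apart in total variation.

A valid procedure then has power at most

$$
\mathbb E_{\Pi_0}A+o(1)=\mathbb E_{\Pi_1}A+o(1)\le q+\delta+o(1).
$$

In Cases 1 and 2 we construct such priors for every $\delta$. Both cases use $\beta^{(1)}=\mu\mathbf 1_U/(\nu\sqrt n)$ and $\alpha=(\nu,0,\dots,0)$. The auxiliary outcomes then have the same law given $(x,y^{(0)})$ under both priors, and can be ignored.

**Lemma S5.** *There are universal $c\in(0,1/2)$ and $C$ with the following property. Let $K$ be a positive odd integer, let $0<b\le ca$, and let $F$ be a centered probability law on $[-b,b]$. Then there is a signed measure $\Lambda$ on $I=\{t:2b\le|t|\le Ka\}$ such that*

$$
\int P\,d\Lambda=\int P\,dF-P(0)\quad\text{for all polynomials with }\deg P\le K,
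\qquad\int(a^2+t^2)\,d|\Lambda|\le Cb^2 .
$$

*Proof.* By scaling, take $a=1$. Let $c=e^{-6}/4$, and let $\|\cdot\|$ be the supremum norm on $[-K,K]$.

Let $W$ be a polynomial of degree at most $3K$. Bernstein's growth inequality states that $|W(K\cos(u+iv))|\le e^{3K|v|}\|W\|$ for real $u,v$. Since $|\cos(u+iv)|\ge|v|$, it follows that $|W(z)|\le e^{3|z|}\|W\|$ for all complex $z$. Cauchy's estimate then gives

$$
|W'(z)|\le e^6\|W\|\qquad(|z|\le1).
\tag{11}
$$

Let $V(t)=T_K(t/K)/t$, where $T_K$ is the Chebyshev polynomial. Because $K$ is odd, $V$ is a polynomial and $T_K(\sin u)=\pm\sin Ku$. Thus $|V(0)|=1$, and $|V(t)|\le1\wedge|t|^{-1}$ on $[-K,K]$. By (11), $|V(z)|\ge1/2$ for $|z|\le2c$.

Suppose that $\deg P\le K$ and $|P(t)|\le1+t^2$ on $I$. Then $W=PV^2$ is bounded by 2 on $I$. By (11), $\|W\|\le2+2be^6\|W\|$, so $\|W\|\le4$. Hence $|P(z)|\le16e^3$ for $|z|\le2c$. Cauchy's estimate gives $|P''|\le C$ on $[-c,c]$. As $F$ is centered, Taylor's formula gives $|\int P\,dF-P(0)|\le Cb^2$.

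The map $P/(1+t^2)\mapsto\int P\,dF-P(0)$ is therefore a linear functional of norm at most $Cb^2$ on a subspace of $C(I)$. The Hahn–Banach and Riesz theorems represent it by a signed measure with that total variation bound. Dividing this measure by $1+t^2$ gives $\Lambda$. ∎

**Case 1: the largest summand is $s^{-1/4}$, or is $\eta^{r/2}\ell^{-(2-r)/4}$ with $r<2$.** (For $r=2$ the latter equals $\eta$ and belongs to Case 3.)

Let $F$ put mass $1-\delta$ at $-\mu$ and mass $\delta$ at $\mu(1-\delta)/\delta$. It is centered and supported on $[-b,b]$, where $b=\mu/\delta$.

In the first subcase put $\Lambda=0$.

In the second subcase the summand is at least $\eta$, which forces $\eta\le\ell^{-1/2}$. The summand is then at most $\ell^{-1/2}$, so $\mu\sqrt\ell\to0$. Let $K$ be the least odd integer with $K\ge\ell$, and let $a=1/(8\sqrt{\kappa K})$. Then $b/a\to0$, and Lemma S5 supplies $\Lambda$.

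Taking $P=1$ shows that the positive and negative parts $\Lambda^\pm$ have a common mass $t_0$. It is zero in the first subcase and at most $Cb^2/a^2=o(1)$ in the second. With $F_0$ the point mass at zero, put

$$
G_0=\frac{F_0+\Lambda^+}{1+t_0},\qquad G_1=\frac{F+\Lambda^-}{1+t_0}.
$$

Under $\Pi_i$, let $\beta_l=(\mu+w_l)/\sqrt n$ for $l\in U$, with $w_l$ independent draws from $G_i$. Let $\beta_l=0$ elsewhere.

*Properties 1 and 2.* Under $G_1$, $\mathbb P(\beta_l\ne0)\le\delta+t_0$. Under $G_0$, either $w_l=0$ or $|w_l|\ge2\mu$, so $|\mu+w_l|\ge\mu$. Also $\mathbb E\,\beta^\top\Sigma\beta=O(s\mu^2/n)\to0$.

In the first subcase $w=0$ under $G_0$. In the second, the inequality $|t|^r\le a^{r-2}(a^2+t^2)$ gives

$$
\mathbb E_{G_0}|w_l|^r\le Cb^2a^{r-2}=O(\mu^2\ell^{(2-r)/2})=o(\eta^r).
$$

Markov's inequality now yields Conditions B and C with probability tending to one.

*Property 3.* With probability tending to one, the full design satisfies $X_U^\top X_U\preceq4\kappa nI$. On this event $Y^{(0)}$ can be generated from $W\sim N(\beta_U,I/(4\kappa n))$, by adding independent $N(0,I-X_UX_U^\top/(4\kappa n))$ noise to $X_UW$. So it suffices to compare $s$ independent copies of $2\sqrt\kappa\,w+N(0,1)$.

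Let $p_i$ be the density of this variable under $G_i$, and let $\varphi$ be the standard normal density. Put $m_j=\int(2\sqrt\kappa\,t)^j\,d(G_1-G_0)$. Since $p_0\ge\varphi/(1+t_0)$, the Hermite expansion gives, for large $n$,

$$
\chi^2(p_1,p_0)\le2\int\frac{(p_1-p_0)^2}{\varphi}=2\sum_{j\ge1}\frac{m_j^2}{j!}.
$$

In the first subcase $m_1=0$ and $|m_j|\le(2\sqrt\kappa\,b)^j$. Thus $s\chi^2=O(s\mu^4)\to0$.

In the second subcase $m_j=0$ for $j\le K$. For $j>K$, the second-moment bound of Lemma S5 and the identity $2\sqrt\kappa Ka=\sqrt K/4$ give $|m_j|\le Cb^2(\sqrt K/4)^j$. For these $j$ we have $(K/16)^j/j!\le(e/16)^j\le e^{-j}$. Therefore

$$
s\chi^2\le Csb^4e^{-K}=O\Big(\frac{s\mu^4}{e+s\eta^{2r}}\Big)\to0,
$$

because $\mu^2=o(\eta^r)$. In both subcases the product laws are $o(1)$ apart in total variation.

**Case 2: the design is unknown and the largest summand is $\psi_2$.**

Put $b=\mu\sqrt{s/n}=o(sL/n)$ and $u=\mathbf 1_U/\sqrt s$. Let $\Pi_0$ be the point mass at the law $P_0$ with $\Sigma=I$ and $\beta=bu$. This law lies in $\mathcal A$.

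Under $\Pi_1$, draw a uniform subset $V$ of $U^c$ of size $k_1=\lfloor\delta s\rfloor$, and put $v=\mathbf 1_V/\sqrt{k_1}$. Use the law $P_v$ with

$$
\Sigma=I+\sqrt b\,(uv^\top+vu^\top),\qquad\beta=\sqrt b\,v,\qquad\sigma_0^2=1-b+b^2 .
$$

Since $b\to0$ and $\kappa>1$, eventually $P_v\in\mathcal S$. Also $|S_0|\le\delta s$ under $P_v$.

The blocks $x_{U^c}$ and $(x_U,y^{(0)})$ have the same marginal laws under $P_v$ as under $P_0$. They are independent under $P_0$. Under $P_v$ their cross-covariance is $\sqrt b\,v_{U^c}(u_U^\top,1)$.

Whiten the second block into a standard Gaussian vector $z$. The cross-covariance becomes $\varrho\,v_{U^c}e_0^\top$, where the unit vector $e_0$ does not depend on $v$ and $\varrho^2=b(2-2b+b^2)\le2b$.

By Mehler's formula, the likelihood ratio of one observation is $\sum_j\varrho^jH_j(v^\top x)H_j(e_0^\top z)$, where the $H_j$ are the orthonormal Hermite polynomials. Two such ratios have inner product $(1-\varrho^2v^\top v')^{-1}$ under $P_0$. For an independent copy $V'$ of $V$, the mixture therefore satisfies

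$$
1+\chi^2\le\mathbb E\,e^{4nb|V\cap V'|/k_1}\le\Big(1+\frac{k_1}{p-s}e^{4nb/k_1}\Big)^{k_1}\le\exp\Big(\frac{s^2p^{o(1)}}{p-s}\Big)\to1 .
$$

The second inequality is Hoeffding's comparison of sampling without and with replacement. The last steps use $nb/k_1=o(L)$ and $s\le p^\gamma$. This proves property 3.

**Case 3: the largest summand is $\eta$, $\nu\sqrt L$ or $\sqrt{J/s}$.**

Form $G$ disjoint groups of coordinates. Group $i$ consists of $H$ disjoint blocks of a common size $b_i\le2s/G$, with $\sum_ib_i=s$. Choose one block uniformly and independently in each group. Let $S_0$ be their union, and let $\beta=\mu\mathbf 1_{S_0}/\sqrt n$. Then $\beta^\top\Sigma\beta\to0$. Let $\mathcal I$ be the mutual information between $S_0$ and the data.

We claim that if $H\to\infty$ and $\mathcal I=o(G\log H)$, then under this prior

$$
\mathbb E|\widehat S\cap S_0|/s\le\mathbb E\,\mathrm{FDP}+o(1).
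\tag{12}
$$

On the event $|\widehat S|>s\sqrt H$ we have $\mathrm{FDP}\ge1-H^{-1/2}$. This event contributes at most $\mathbb E\,\mathrm{FDP}+H^{-1/2}$ to the left side.

For a fixed set $S'$ with $|S'|\le s\sqrt H$, the variable $G|S'\cap S_0|/(2s)$ is a sum of independent $[0,1]$ variables, with total mean at most $G/\sqrt H$. Its log moment generating function at $t=\frac12\log H$ is at most $(e^t-1)G/\sqrt H\le G$. The Donsker–Varadhan inequality then gives

$$
\mathbb E\Big[\frac{|\widehat S\cap S_0|}{s};\ |\widehat S|\le s\sqrt H\Big]\le\frac{4(\mathcal I+G)}{G\log H}\to0 ,
$$

which proves (12).

It remains to place the prior inside $\mathcal A$ and to bound $\mathcal I$. We bound $\mathcal I$ by the largest Kullback–Leibler divergence from the law in which the random coefficients are zero.

- **Summand $\eta$.** Take $G=s$, $b_i=1$, $H=\lfloor p/s\rfloor$, $B=0$ and $\alpha=0$. Condition C holds because eventually $\mu\le\eta$. Also $\mathcal I\le\kappa s\mu^2/2=o(sL)$ and $\log H\asymp L$.

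- **Summand $\nu\sqrt L$.** Use the same groups, with $\beta^{(1)}=\beta/\nu$ and $\alpha=(\nu,0,\dots,0)$. Then $\mathcal I\le\kappa s\mu^2(1+\nu^{-2})/2=o(sL)$.

- **Summand $\sqrt{J/s}$.** It is at least $s^{-1/4}$, so $J\to\infty$. Let $H\to\infty$ so slowly that $H\le J\wedge(p/s)$ and $Hs\mu^2/J\to0$. Take $G=\lfloor J/H\rfloor$, with each $b_i$ equal to $\lfloor s/G\rfloor$ or $\lceil s/G\rceil$. Give each of the $GH\le J$ blocks its own auxiliary vector, equal to $G\mu/(\nu\sqrt n)$ on that block and zero elsewhere. Let $\alpha_j=\nu/G$ for the chosen blocks and $\alpha_j=0$ otherwise. Then $\beta=B\alpha$, the matrix $B$ is not random, and $\mathcal I\le\kappa s\mu^2/2=o(G)$.

In each instance, (12) bounds the power of a valid procedure by $q+o(1)$. Letting $\delta\downarrow0$ in Cases 1 and 2 completes the proof. ∎
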